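# Rows Suffice: A Short Proof of Perfect Recovery for Cardinality-Constrained Clustering and Outlier Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rujeerapaiboon, Schindler, Kuhn and Wiesemann proved that their linear and semidefinite relaxations of balanced $K$-means clustering are tight on perfectly separated data, and that their rounding schemes then find the clusters and the outliers. We give a shorter, self-contained proof. After an affine change of variables, each row of the matrix variable is a multiple of a fractional cluster, and the objective can be bounded one row at a time. The vector that is rounded to a cluster turns out to be one of these rows. The argument also yields both guarantees under a weaker, pointwise separation condition.

**Key words:** $K$-means clustering, linear programming, outlier detection, exact recovery

## 1. Introduction

Clustering with prescribed cluster sizes is NP-hard, which makes it natural to ask when a convex relaxation solves the problem exactly. Consider $N=Kn+n_0$ datapoints $\xi_1,\dots,\xi_N\in\mathbb R^d$ with squared distances $d_{ij}=\|\xi_i-\xi_j\|^2$. We wish to discard $n_0\ge0$ outliers and split the other points into $K$ clusters of size $n$:

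$$
\begin{array}{ll}
\text{minimize} & c(I)=\dfrac1{2n}\displaystyle\sum_{k=1}^K\sum_{i,j\in I_k}d_{ij}\\[3mm]
\text{subject to} & I=(I_0,\dots,I_K)\text{ partitions }\{1,\dots,N\},\quad |I_1|=\dots=|I_K|=n.
\end{array}
\tag{$\mathcal P$}
$$

Rujeerapaiboon et al. (2019), henceforth RSKW, relax $\mathcal P$ to a linear program (LP) and to a semidefinite program (SDP). Their main result says that, under perfect separation, these relaxations are tight and rounding recovers the optimal partition. It appears as Theorem 3 for $n_0=0$ and as Theorem 5 with outliers, in the numbering of their arXiv version.

We know of no proof other than theirs, which has two stages. The first computes the total weight that a feasible solution puts on pairs of points, caps each weight, and compares the objective with the $Kn(n-1)$ smallest off-diagonal distances in the whole dataset. The second works back from the tight weights to the vector being rounded, determining the variables block by block. Both stages are carried out again for outliers. Later guarantees concern other methods or hypotheses. Li et al. (2020) construct dual certificates for SDPs under proximity conditions, De Rosa and Khajavirad (2022) study a different LP, and Luo and Mixon (2025) analyze alternating minimization.

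Our proof uses several known ideas. Bounding a quadratic objective row by row goes back to Gilmore (1962) and Lawler (1963), and Adams and Johnson (1994) showed that a linearization of the quadratic assignment problem dominates this bound. Our matrix $\mathbf Y$ appears in RSKW up to a factor of 4, and Piccialli and Sudoso (2022) write the SDP of RSKW in these coordinates, including the row sum identity. Amini and Levina (2018) use row sum constraints to pass from global to local separation in block models. Finally, we retain from RSKW the principle that bounded weights are best spent on the smallest costs (Lemma 1).

| | RSKW | This paper |
|---|---|---|
| separation | one threshold for all points | one threshold per point |
| lower bound | total weight and cap over all pairs | each row minimized separately |
| finding a cluster | equality analysis of $\mathbf M^1$, then of $\mathbf x^1$ | an identity valid at every feasible point |
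| finding the outliers | new cap and new equality analysis | immediate from the lower bound |

*Table 1. Comparison of the two proofs.*

Our contributions are the following.

1. We derive both guarantees from a single observation about rows (Lemma 2). The second stage of the original proof shrinks to the identity (2) for clusters and is not needed for outliers. The proof relies on no cited result.
2. The same argument works under weaker hypotheses, including instances on which the lower bound in the original proof is not tight.

Section 2 collects the tools. Sections 3 and 4 prove the guarantees without and with outliers, and Section 5 concludes.

**Notation:** We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_J$ for the indicator vector of a set $J$. The $i$-th row of a matrix $\mathbf A=(a_{ij})$, viewed as a vector, is $\mathbf a_i$. We set $\mathbf D=(d_{ij})$ and $\langle\mathbf D,\mathbf A\rangle=\sum_i\mathbf d_i^\top\mathbf a_i$. The part of a partition $J$ that contains $i$ is $J(i)$. Recovery is understood up to the numbering of the $K$ clusters.

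## 2. Problem Formulation and Row Structure

RSKW express $\mathcal P$ as a mixed-integer linear program. It has binary assignment variables $\pi_i^k$, auxiliary variables $\eta^k_{ij}\ge\max\{0,\pi_i^k+\pi_j^k-1\}$ and objective $\frac1{2n}\sum_{k=1}^K\sum_{i,j}d_{ij}\eta_{ij}^k$. The maximum equals $\pi_i^k\pi_j^k$ and $d_{ij}\geq 0$, so this program has the same optimal value and optimal partitions as $\mathcal P$.

Their relaxations are built from the set $\mathcal C_{\rm LP}(m)$ of pairs $(\mathbf x,\mathbf M)$, with $\mathbf x\in\mathbb R^N$ and $\mathbf M$ symmetric, that satisfy

$$
\mathbf 1^\top\mathbf x=2m-N,\qquad \mathbf M\mathbf 1=(2m-N)\mathbf x,\qquad \operatorname{diag}(\mathbf M)=\mathbf 1,
$$

$$
1+\sigma x_i+\tau x_j+\sigma\tau\, m_{ij}\ge0\qquad\forall i,j,\quad\forall\sigma,\tau\in\{-1,1\}. \tag{1}
$$

Adding the constraint $\mathbf M\succeq\mathbf x\mathbf x^\top$ gives $\mathcal C_{\rm SDP}(m)$. Throughout, $\mathcal C(m)$ denotes either of these convex sets, so every statement covers both the LP and the SDP. With a pair $(\mathbf x,\mathbf M)$ we associate the vector $\mathbf p$ and the symmetric matrix $\mathbf Y$ given by

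$$
p_i=\tfrac12(1+x_i),\qquad y_{ij}=\tfrac14(1+x_i+x_j+m_{ij}).
$$

Superscripts carry over from $(\mathbf x,\mathbf M)$ to $(\mathbf p,\mathbf Y)$. We also use the polytope of *fractional $m$-sets*,

$$
\Delta(m)=\{\mathbf w\in[0,1]^N:\ \mathbf 1^\top\mathbf w=m\}.
$$

**Lemma 1 (Cheapest Fractional Set).** *Let $|J|=m$, and suppose that $a_j<a_\ell$ for all $j\in J$ and $\ell\notin J$. Then $\mathbf 1_J$ is the unique minimizer of $\mathbf a^\top\mathbf w$ over $\Delta(m)$.*

*Proof.* Choose $t$ with $a_j<t$ on $J$ and $a_\ell>t$ off $J$. For $\mathbf w\in\Delta(m)$,

$$
\mathbf a^\top\mathbf w-\mathbf a^\top\mathbf 1_J=\sum_{j\in J}(t-a_j)(1-w_j)+\sum_{\ell\notin J}(a_\ell-t)\,w_\ell ,
$$

which is positive unless $\mathbf w=\mathbf 1_J$. $\square$

**Lemma 2 (Row Structure).** *If $(\mathbf x,\mathbf M)\in\mathcal C(m)$, then $\mathbf p\in\Delta(m)$, and $\mathbf y_i\in p_i\,\Delta(m)$ for every $i$.*

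*Proof.* Taking $i=j$ and $\sigma=\tau$ in (1) gives $|x_i|\le1$. Together with $\mathbf 1^\top\mathbf x=2m-N$, this says that $\mathbf p\in\Delta(m)$. For $\sigma=1$ and $\tau=\pm1$, inequality (1) reads $0\le y_{ij}\le p_i$. Finally,

$$
\mathbf 1^\top\mathbf y_i=\tfrac14\big(N+Nx_i+(2m-N)+(2m-N)x_i\big)=m\,p_i.\qquad\square
$$

## 3. Balanced Clustering without Outliers

### 3.1. Relaxation and Rounding

For $n_0=0$, the relaxation of RSKW is

$$
\begin{array}{ll}
\text{minimize} & \frac1{2n}\langle\mathbf D,\ \mathbf Y^1+(K-1)\mathbf Y\rangle\\[1mm]
\text{subject to} & (\mathbf x^1,\mathbf M^1),\ (\mathbf x,\mathbf M)\in\mathcal C(n),\quad \mathbf p^1+(K-1)\mathbf p=\mathbf 1,\quad p^1_1=1.
\end{array}
\tag{$\mathcal R^{\rm b}$}
$$

In their variables, the last two constraints read $\mathbf x^1+(K-1)\mathbf x=(2-K)\mathbf 1$ and $x_1^1=1$.

**Observation 1.** *Every partition $I$ feasible in $\mathcal P$ yields a feasible solution of $\mathcal R^{\rm b}$ with objective value $c(I)$.*

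*Proof.* Encode $I_k$ by the pair $(\mathbf s,\mathbf s\mathbf s^\top)$ with $\mathbf s=2\cdot\mathbf 1_{I_k}-\mathbf 1$. This pair lies in $\mathcal C(|I_k|)$, since (1) becomes $(1+\sigma s_i)(1+\tau s_j)\ge0$ and the other constraints are immediate. Its associated vector and matrix are $\mathbf 1_{I_k}$ and $\mathbf 1_{I_k}\mathbf 1_{I_k}^\top$.

Number the clusters so that $1\in I_1$. Let $(\mathbf x^1,\mathbf M^1)$ encode $I_1$, and let $(\mathbf x,\mathbf M)$ be the average of the encodings of $I_2,\dots,I_K$ (or the encoding of $I_1$ if $K=1$). The claim follows because $\mathcal C(n)$ is convex and $(\mathbf p,\mathbf Y)$ is affine in $(\mathbf x,\mathbf M)$. $\square$

**Algorithm A** (Algorithm 2 of RSKW).

1. Repeat $K-1$ times: solve $\mathcal R^{\rm b}$ for the unassigned points, renumbered from 1 and with $N$ and $K$ reduced accordingly, and form a cluster from the $n$ points with the largest values $x_i^1$.
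2. Let the remaining points form the last cluster.

### 3.2. Perfect Recovery

Let $J=(J_1,\dots,J_K)$ be a partition into clusters of size $n$, and let $\delta=\max_{1\le k\le K}\max_{i,j\in J_k}d_{ij}$. RSKW impose the first of the following conditions. We need only the second, which it implies.

**(S) Perfect Separation:** $d_{i\ell}>\delta$ whenever $\ell\notin J(i)$.

**(N) Pointwise Separation:** $d_{i\ell}>d_{ij}$ whenever $j\in J(i)$ and $\ell\notin J(i)$.

**Theorem 1.** *If (N) holds, and in particular if (S) holds, then $\min\mathcal R^{\rm b}=\min\mathcal P=c(J)$, and Algorithm A returns $J$.*

*Proof.* Take any feasible solution of $\mathcal R^{\rm b}$ and set $\mathbf Z=\mathbf Y^1+(K-1)\mathbf Y$. Since $p_i^1+(K-1)p_i=1$, Lemma 2 shows that each row $\mathbf z_i$ is a convex combination of two points of $\Delta(n)$, and so lies in $\Delta(n)$. By the same lemma and the symmetry of $\mathbf Y^1$, we have $\mathbf y_1^1\le\mathbf z_1$ and $\mathbf y_1^1\le\mathbf p^1$ entrywise. As $p_1^1=1$, all three vectors sum to $n$. They therefore coincide:

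$$
\mathbf p^1=\mathbf y^1_1=\mathbf z_1. \tag{2}
$$

By (N), Lemma 1 applies to each row and gives

$$
\langle\mathbf D,\mathbf Z\rangle=\sum_i\mathbf d_i^\top\mathbf z_i\ \ge\ \sum_i\mathbf d_i^\top\mathbf 1_{J(i)}=2n\,c(J),
$$

with equality only if $\mathbf z_i=\mathbf 1_{J(i)}$ for all $i$. With Observation 1, we obtain $c(J)\le\min\mathcal R^{\rm b}\le\min\mathcal P\le c(J)$.

Every optimal solution thus has $\mathbf p^1=\mathbf z_1=\mathbf 1_{J(1)}$, and Algorithm A first selects $J(1)$. Deleting a cluster preserves (N), so the later rounds are correct by induction. $\square$

Condition (N) is the strict separation property of Balcan et al. (2008). It also appears in Awasthi et al. (2015), as a necessary condition for integrality of their LP for unconstrained $K$-means clustering.

**Remark 1.** Condition (N) is strictly weaker than (S). The clusters $\{0,1\}$, $\{3,4\}$ and $\{10,15\}$ on the real line satisfy (N) but not (S). By Theorem 1, the relaxation has the exact value $27/2$. The bound from the $Kn(n-1)=6$ smallest off-diagonal entries of $\mathbf D$ is only $3$.

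## 4. Balanced Clustering with Outliers

For general $n_0$, the relaxation of RSKW is

$$
\begin{array}{ll}
\text{minimize} & \frac K{2n}\langle\mathbf D,\mathbf Y\rangle\\[1mm]
\text{subject to} & (\mathbf x,\mathbf M)\in\mathcal C(n),\quad(\mathbf x^0,\mathbf M^0)\in\mathcal C(n_0),\quad K\mathbf p+\mathbf p^0=\mathbf 1.
\end{array}
\tag{$\mathcal R^{\rm ob}$}
$$

In their variables, the last constraint reads $K\mathbf x+\mathbf x^0=(1-K)\mathbf 1$. Observation 1 also holds for $\mathcal R^{\rm ob}$: let $(\mathbf x^0,\mathbf M^0)$ encode $I_0$, and let $(\mathbf x,\mathbf M)$ be the average of the encodings of $I_1,\dots,I_K$.

**Algorithm B** (balanced version of Algorithm 3 of RSKW).

1. Solve $\mathcal R^{\rm ob}$ and declare the $n_0$ points with the largest values $x_i^0$ to be outliers.
2. Run Algorithm A on the other points.

Let $J=(J_0,\dots,J_K)$ be feasible in $\mathcal P$, and define $\delta$ from $J_1,\dots,J_K$ as before. Give each point the *score*

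$$
r_i=\min_{\mathbf w\in\Delta(n)}\mathbf d_i^\top\mathbf w .
$$

Again we state the hypothesis of RSKW, followed by the one that the proof uses.

**(S′) Perfect Separation:** $d_{i\ell}>\delta$ for all $i\ne\ell$ that do not lie together in one of $J_1,\dots,J_K$.

**(N′) Pointwise Separation:** For every $i\notin J_0$,

- (a) $d_{i\ell}>d_{ij}$ whenever $j\in J(i)$ and $\ell\notin J(i)$;
- (b) $r_o>r_i$ for all $o\in J_0$.

For $n\ge2$, (S′) implies (N′). Part (a) is clear. For (b), the choice $\mathbf w=\mathbf 1_{J(i)}$ gives $r_i\le(n-1)\delta$. On the other hand, every $\mathbf w\in\Delta(n)$ puts mass at least $n-1>0$ on points other than $o$, so $r_o>(n-1)\delta$. Remark 2 covers the degenerate case $n=1$.

**Theorem 2.** *If (N′) holds, and in particular if (S′) holds with $n\ge2$, then $\min\mathcal R^{\rm ob}=\min\mathcal P=c(J)$, and Algorithm B returns $J$.*

*Proof.* By Lemma 2, any feasible solution satisfies $\mathbf y_i\in p_i\Delta(n)$ and $K\mathbf p=\mathbf 1-\mathbf p^0\in\Delta(Kn)$. Hence

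$$
K\langle\mathbf D,\mathbf Y\rangle\ \ge\ \sum_i Kp_i\,r_i\ \ge\ \sum_{i\notin J_0}r_i\ =\ 2n\,c(J).
$$

The first inequality follows from the definition of $r_i$. The second is Lemma 1 with (b), and it is strict unless $\mathbf p^0=\mathbf 1_{J_0}$. The equality is Lemma 1 with (a). With Observation 1, we obtain $c(J)\le\min\mathcal R^{\rm ob}\le\min\mathcal P\le c(J)$.

Every optimal solution thus has $\mathbf p^0=\mathbf 1_{J_0}$, and Algorithm B discards exactly $J_0$. The other points satisfy (N), so Theorem 1 completes the proof. $\square$

**Remark 2 (Singleton Clusters).** If $n=1$, every feasible partition has cost zero, and $\min\mathcal R^{\rm ob}=0$ by Observation 1 and the nonnegativity of $\mathbf D$ and $\mathbf Y$. Condition (S′) then says only that the datapoints are distinct, so it holds for all feasible partitions once it holds for one. Algorithm B therefore returns an optimal partition satisfying (S′). This is all that recovery can mean in this case, since (S′) no longer determines $J_0$.

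The score $r_i$ is the sum of the squared distances from $\xi_i$ to its $n-1$ nearest neighbours. Apart from the squaring, it is the outlier score of Angiulli and Pizzuti (2005). Jiang and Zhou (2026) use related scores to obtain approximation guarantees for $K$-means clustering with outliers.

## 5. Conclusion

The recovery guarantees of RSKW follow from the fact that the cheapest fractional $m$-set consists of the $m$ cheapest points. Applied to the rows of the distance matrix, this fact identifies the clusters. Applied to the resulting row minima, it identifies the outliers. Equal cluster sizes are what place all rows in multiples of the same polytope $\Delta(n)$, and an extension to unequal sizes would need a substitute for this property.
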